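\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ninit}{n_{\mathrm{init}}}
\newcommand{\nsamp}{n_{\mathrm{samp}}}

\title[Sample Complexity of Markov Chain Gradient Methods]{The Optimal Sample Complexity of Markov Chain Gradient Methods in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Markov chain, Stochastic approximation, Oracle lower bounds, Chebyshev polynomials, Online regularized learning}
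\subjclass[2020]{60J20, 62L20, 68Q17, 90C25}

\begin{document}

\begin{abstract}
We determine how many Markov chain samples a gradient method needs to minimize a quadratic loss in a Hilbert space, when each sample loss is $\kappa$-strongly convex and $\eta$-smooth and the noise is bounded by $\sigma$ at the minimizer only. With one gradient per sample, reducing the error from $R$ to $\epsilon<\sigma/\kappa$ with probability $1-\delta$ takes on the order of
\[
\frac{\log(R/\epsilon)}{\log\frac{\eta+\kappa}{\eta-\kappa}}+\frac{\tmix\,\sigma^2}{\kappa^2\epsilon^2}\log\frac1\delta
\]
samples. In particular, the mixing time need not be multiplied by the condition number. The lower bound holds for all randomized methods, and the constant in the first term is sharp. We obtain the corresponding result for any number of gradient evaluations per sample. Without noise, Chebyshev iteration restarted at each sample is exactly optimal.
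\end{abstract}
\maketitle

\section{Motivation}
Roy and Saminger-Platz \cite{RS} study gradient descent along a Markov chain in a Hilbert space. They split the error into an initial error, which does not involve the mixing time, and a sample error proportional to its square root. We ask how far the two terms can be improved under their assumptions if any gradient method is allowed. (i) How quickly can the initial error decrease, and what is gained by using a sample more than once? (ii) Can one method attain both the best initial error and the best sample error? (iii) What follows for online regularized learning in a reproducing kernel Hilbert space (RKHS)?

\section{Introduction}
Throughout, $\kappa$ and $\eta$ are the strong convexity and smoothness constants, $\alpha=\kappa/\eta$, $\sigma$ is the noise level, $R$ is the initial distance to the minimizer and $\epsilon$ is the target distance. Smale and Yao \cite{SY} analyzed stochastic gradient descent in Hilbert spaces for i.i.d.\ samples. For Markov samples and step sizes $1/(\eta t^\theta)$ with $\theta\in(\frac12,1)$, \cite{RS} states an initial error that decays exponentially in $\alpha t^{1-\theta}$ and, with probability $1-\delta$, a sample error of order
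\[
\frac{\sigma}{\eta}\,\alpha^{-\frac{\theta}{2(1-\theta)}}\sqrt{\frac{\tmix}{\delta\,t^{\theta}}}.
\]
Duchi et al.\ \cite{DAJJ} found the optimal dependence on $\tmix$ for Lipschitz convex losses, and Nagaraj et al.\ \cite{NWBJN} showed that in least squares regression both the bias and the variance can suffer a factor $\tmix$. Under the assumptions of \cite{RS}, the best bound known to us with an initial term free of $\tmix$ is due to Even \cite[Corollary~1]{Even}. In mean square it requires
\[
\widetilde{\mathcal O}\Bigl(\frac1\alpha\log\frac R\epsilon+\frac1\alpha\cdot\frac{\tmix\sigma^2}{\kappa^2\epsilon^2}\Bigr)
\]
samples. Beznosikov et al.\ \cite{BSSGNM} avoid the factor $1/\alpha$ in the second term under a growth condition on the noise, but their first term is at least $\tmix\alpha^{-1/2}\log(R/\epsilon)$. They prove a lower bound of this form for their class, in which the individual losses need not be strongly convex, and they describe Even's extra factor as the price of a first term free of $\tmix$. More recently, Kar et al.\ \cite{Kar} and Sarkar et al.\ \cite{SCA} obtained high-probability bounds under the Polyak--{\L}ojasiewicz condition, the latter with a leading term linear in $\tmix$ up to logarithms. For cyclic sampling, Kim, Cha and Yun \cite{KCY} showed that rotating Hessians can make constant-step gradient descent very slow, even if every loss is strongly convex.

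Concerning the initial error, the optimality of Chebyshev-type methods for a single quadratic is classical \cite{Nem}; see \cite{Sim} for randomized methods. For sample losses with a common minimizer, Woodworth and Srebro \cite{WS} proved that order $1/\alpha$ samples are necessary when only the mean loss is strongly convex, and Novoselov et al.\ \cite{NDDG} study the role of the oracle model in the federated setting. The bound in \cite{WS} is statistical. No such argument applies to the noiseless case of \cite{RS}, where a single sample loss already determines the minimizer.

We give matching upper and lower bounds under the assumptions of \cite{RS}. Suppose that the gradient of each sample loss may be evaluated at most $m$ times, in any order, so that replay of stored samples is allowed. With $T_m$ the Chebyshev polynomial of the first kind, we show that the optimal number of samples is of order
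\[
\frac{\log(R/\epsilon)}{\log T_m\bigl(\frac{1+\alpha}{1-\alpha}\bigr)}+\frac{\tmix\sigma^2}{\kappa^2\epsilon^2}\log\frac1\delta
\]
for $\epsilon<\sigma/\kappa$, with no further logarithmic factors. The constant in the first term is sharp. Thus, for $m=1$, no use of momentum, memory or randomization improves on the contraction factor $\frac{1-\alpha}{1+\alpha}$ of plain gradient descent, even for noiseless i.i.d.\ samples with commuting Hessians. On the other hand, the price mentioned above need not be paid. For example, if $\tmix=1/\alpha$, $R=\sigma/\kappa=2\epsilon$ and $\delta$ is fixed, the bounds of \cite{Even} and \cite{BSSGNM} are of order at least $\alpha^{-2}$ and $\alpha^{-3/2}$, whereas the optimal order for $m=1$ is $\alpha^{-1}$.

To our knowledge, the exact lower bound for the first term and the upper bound are new. The lower bound for the second term is a standard two-point argument (compare \cite{NWBJN,BSSGNM,SCA}), which we include to obtain the dependence on $\delta$ and the full range of $\epsilon$. Our proofs do not use the bounds of \cite{RS}.

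Section~\ref{sec:prelim} recalls the mixing time and introduces the chain used in the lower bounds. Section~\ref{sec:main} states and proves the main results, and Section~\ref{sec:app} applies them to regularized learning. Appendix~\ref{app} lists the standard inequalities that we use.

\section{Preliminaries on Markov chains}\label{sec:prelim}
Let $(z_t)_{t\in\N}$ be a time-homogeneous Markov chain on a measurable space $Z$, with transition kernel $P$, stationary distribution $\rho$ and an arbitrary initial distribution.

\begin{definition}
With $\|\mu-\nu\|_{\mathrm{TV}}=\sup_E|\mu(E)-\nu(E)|$, put
\[
d(i)=\sup_{z\in Z}\|P^i(z,\cdot)-\rho\|_{\mathrm{TV}},\qquad \tmix=\min\{i\ge1: d(i)\le\tfrac14\}.
\]
\end{definition}

If $\tmix\le\tau$ for an integer $\tau$, then $d(i)\le2^{-\lfloor i/\tau\rfloor}$ (see \cite[Section~4.5]{LP}), and so
\begin{equation}\label{eq:mix}
\sum_{i\ge0}d(i)\le2\tau .
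\end{equation}

\subsection{Example}\label{ex}
Let $Z=\{1,\dots,n\}^2$ and let $z_1$ be uniform. At each step, redraw the first coordinate uniformly. Independently, redraw the second coordinate uniformly with probability $\min\{1,2/\tau\}$, and keep it otherwise. This chain is stationary and reversible, and it is i.i.d.\ for $\tau\le2$. Since $d(\tau)\le e^{-2}$, we have $\tmix\le\tau$. The states $z_1,\dots,z_t$ are distinct with probability at least $1-t^2/n$, while the expected number of distinct second coordinates among them is at most $1+2t/\tau$. The first property will limit the initial error and the second the sample error.

\section{Markov chain based gradient methods in Hilbert spaces}\label{sec:main}
Let $W$ be a real separable Hilbert space of infinite dimension. Only the lower bounds use the dimension. We consider losses $V_z$, measurable in $z$, with
\[
\nabla V_z(w)=A(z)w+B(z),
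\]
where $A(z)$ is bounded and symmetric and $B$ is Bochner integrable with respect to $\rho$. Let $w^\star$ minimize the $\rho$-average of the losses, and put $Y(z)=\nabla V_z(w^\star)$, so that $\int Y\,d\rho=0$. Fix $\sigma\ge0$, $0<\kappa<\eta$, $R>0$ and $\tau\in\N$. The first two assumptions below are those of \cite{RS}, and the third names the remaining parameters.

\begin{assumption}\label{A1}
$\|Y(z)\|\le\sigma$ for all $z\in Z$.
\end{assumption}

\begin{assumption}\label{A2}
$\kappa I\le A(z)\le\eta I$ for all $z\in Z$. We write $\alpha=\kappa/\eta$.
\end{assumption}

\begin{assumption}\label{A3}
$\|w^\star\|\le R$ and $\tmix\le\tau$.
\end{assumption}

\begin{definition}
Let $t,m\in\N$. A \emph{$(t,m)$-method} is given the parameters, the law of the chain and the states $z_1,\dots,z_t$. It repeatedly chooses an index $i\le t$ and a point $w\in W$ and receives $\nabla V_{z_i}(w)$, using each index at most $m$ times. It then outputs $\widehat w\in W$. Its choices are arbitrary measurable functions of the given data, the earlier answers and an independent random seed.

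We denote by $N_m(\epsilon,\delta)$ the least $t$ for which some $(t,m)$-method satisfies $\PP(\|\widehat w-w^\star\|>\epsilon)\le\delta$ for all chains and losses obeying Assumptions \ref{A1}--\ref{A3}.
\end{definition}

Put
\[
L=\log T_m\Bigl(\frac{1+\alpha}{1-\alpha}\Bigr),\quad \beta=e^{-L},\quad
\ninit=\frac{\log(R/\epsilon)}{L},\quad \nsamp=\frac{\tau\sigma^2}{\kappa^2\epsilon^2}\log\frac1\delta .
\]
For $m=1$ we have $\beta=\frac{1-\alpha}{1+\alpha}$. For $\alpha\le\frac12$, the rate $L$ is of order $\min\{\alpha m^2,\sqrt\alpha\,m\}$.

\begin{theorem}\label{thm}
For each $\zeta>0$ there is a constant $C_\zeta$, depending only on $\zeta$, with the following property. If $m\in\N$, $0<\epsilon\le R/2$, $\epsilon<\sigma/\kappa$ and $0<\delta\le\frac1{32}$, then
\[
\max\Bigl\{\ninit,\ \frac{\nsamp}{230}\Bigr\}\ \le\ N_m(\epsilon,\delta)\ \le\ (1+\zeta)\,\ninit+C_\zeta\,\nsamp .
\]
The lower bound already holds for the reversible chains of Section~\ref{ex}. The upper bound is attained by a deterministic method that reads the samples in order and stores a bounded number of vectors.
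\end{theorem}

In the boundary case $\sigma=0$ the answer is exact.

\begin{proposition}\label{prop:exact}
If $\sigma=0$, then $N_m(\epsilon,\delta)=\lceil\ninit\rceil$ for all $m,\tau\in\N$, $\epsilon\in(0,R)$ and $\delta\in(0,1)$. More generally, if $\sigma/\kappa<\epsilon<R$, then
\[
\lceil\ninit\rceil\le N_m(\epsilon,\delta)\le\Bigl\lceil\frac1L\log\frac{R}{\epsilon-\sigma/\kappa}\Bigr\rceil .
\]
\end{proposition}

These results answer questions (i) and (ii). Taking $\zeta=1$ shows that $N_m$ is within universal constants of $\ninit+\nsamp$. Letting $\zeta\to0$ shows that $N_m/\ninit\to1$ whenever $\nsamp/\ninit\to0$. Moreover, $\sigma/\kappa$ is the exact accuracy at which mixing starts to matter: above it $N_m$ is bounded in $\tau$, and below it $N_m$ grows linearly in $\tau$.

We prepare the proofs with four propositions. Propositions~\ref{prop:init} and~\ref{prop:samp} give the lower bounds, and Propositions~\ref{prop:step} and~\ref{prop:block} analyze the method. Both directions use the polynomial
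\[
p_*(\lambda)=\beta\,T_m\Bigl(\frac{\eta+\kappa-2\lambda}{\eta-\kappa}\Bigr),
\]
which satisfies $p_*(0)=1$ and $|p_*|\le\beta$ on $[\kappa,\eta]$.

In the first lower bound, the Hessians of different states are multiplications by independent random variables, so that the extremal problem for $p_*$ factorizes over the states. The law of these variables is the extrapolation design of Hoel and Levine \cite{HL}. The idea of replacing adaptive queries by Gaussian vectors under a random rotation is taken from the block Krylov reduction of Chewi et al.\ \cite{CDLLN}.

\begin{proposition}\label{prop:init}
Fix any chain on a finite set $Z$, any $(t,m)$-method and any $\epsilon<R\beta^t$. Then
\[
\sup\PP(\|\widehat w-w^\star\|>\epsilon)\ \ge\ \PP(z_1,\dots,z_t\text{ are distinct}),
\]
where the supremum is over losses that satisfy Assumption~\ref{A2} and have commuting Hessians, $Y\equiv0$ and $\|w^\star\|=R$.
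\end{proposition}

\begin{proof}
\emph{Step 1: a polynomial inequality.} For $0\le j\le m$ let $\lambda_j=\frac{\eta+\kappa}2-\frac{\eta-\kappa}2\cos\frac{j\pi}m$, so that $p_*(\lambda_j)=(-1)^j\beta$. Let $l_0,\dots,l_m$ be the Lagrange basis for these nodes. The number $l_j(0)=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$ has sign $(-1)^j$. Hence $1=p_*(0)=\beta\sum_j|l_j(0)|$, and $\nu(\{\lambda_j\})=\beta|l_j(0)|$ defines a probability measure. If $p$ is a polynomial in $t$ variables with degree at most $m$ in each, then interpolation in every variable gives
\begin{equation}\label{eq:poly}
|p(0)|\le\beta^{-t}\int|p|\,d\nu^{\otimes t}\le\beta^{-t}\|p\|_{L^2(\nu^{\otimes t})}.
\end{equation}

\emph{Step 2: the losses.} Let $\Omega=\{\lambda_0,\dots,\lambda_m\}^Z$ with the measure $\nu^{\otimes Z}$. For an integer $D>2mt+1$, identify the finite-dimensional space $H=L^2(\Omega;\R^D)$ with a subspace of $W$. Fix a unit vector $\mathbf e\in\R^D$, let $u\in H$ be the constant function $R\mathbf e$, and put $(A^0_zf)(\omega)=\omega_zf(\omega)$. For an orthogonal map $O$ of $H$ define
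\[
A(z)=OA_z^0O^{-1}\oplus\kappa I_{H^\perp},\qquad w^\star=Ou,\qquad\nabla V_z(w)=A(z)(w-w^\star).
\]
These losses have the required properties. The component of an answer in $H^\perp$ is $\kappa$ times that of the query, and projecting the output onto $H$ does not increase the error. We may therefore assume that all queries and the output lie in $H$. We may also assume that there are exactly $mt$ queries.

\emph{Step 3: Gaussian directions.} Fix the seed and a trajectory with distinct states, and let $O$ be Haar distributed. Let the $k$th query be at the point $x_k$ and the state $s_k$, and put $x_{mt+1}=\widehat w$. Define
\[
v_k=O^{-1}x_k,\qquad g_k=A^0_{s_k}(v_k-u),\qquad\mathcal S_k=\operatorname{span}\{v_i,g_i:i\le k\}.
\]
The $k$th answer is $Og_k$. We construct independent standard Gaussian vectors $\xi_1,\dots,\xi_{mt+1}$ in $H$ such that
\begin{equation}\label{eq:gauss}
v_{k+1}\in\mathcal S_k+\R\xi_{k+1}\qquad(0\le k\le mt).
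\end{equation}

Let $\mathcal G_k$ be the $\sigma$-algebra generated by $(v_i,Og_i,\xi_i)_{i\le k}$. It determines the next query, the space $\mathcal S_k$ and the restriction of $O$ to $\mathcal S_k$. The induction hypothesis is that, given $\mathcal G_k$, the map $O$ is uniform among the orthogonal maps with this restriction. This holds for $k=0$.

If $x_{k+1}\notin O\mathcal S_k$, then the component of $v_{k+1}$ orthogonal to $\mathcal S_k$ has a direction $\vartheta$ that is conditionally uniform on the unit sphere of $\mathcal S_k^\perp\subset H$. Otherwise $v_{k+1}\in\mathcal S_k$, and we draw such a $\vartheta$ using fresh randomness. Again using fresh randomness, multiply $\vartheta$ by a $\chi$-distributed variable with $\dim\mathcal S_k^\perp$ degrees of freedom and add a standard Gaussian vector of $\mathcal S_k$. The result $\xi_{k+1}$ is standard Gaussian in $H$, is independent of $\mathcal G_k$, and satisfies \eqref{eq:gauss}.

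To pass to $\mathcal G_{k+1}$, we reveal the image under $O^{-1}$ of the known vector $x_{k+1}$, then the image under $O$ of the now known vector $g_{k+1}$, and finally randomness independent of $O$. By invariance of Haar measure, each of these leaves $O$ uniform among the orthogonal maps consistent with what has been revealed. This completes the induction.

\emph{Step 4: the error.} For $\omega\in\Omega$ let $E(\omega)\subset\R^D$ be the span of $\xi_1(\omega),\dots,\xi_{mt+1}(\omega)$. The subspace
\[
G=\{f\in H: f(\omega)\in E(\omega)\text{ for all }\omega\}
\]
contains every $\xi_k$ and is invariant under every $A^0_z$. Let $\mathcal P_k$ be the space of polynomials in $(\omega_z)_{z\in Z}$ that vanish at $0$ and have degree at most $\#\{i\le k:s_i=z\}$ in each $\omega_z$. Then $\mathcal S_k\subset\mathcal P_ku+G$ by induction. Indeed, \eqref{eq:gauss} gives $v_{k+1}=pu+f$ with $p\in\mathcal P_k$ and $f\in G$, and then
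\[
g_{k+1}=\omega_{s_{k+1}}(p-1)u+A^0_{s_{k+1}}f\in\mathcal P_{k+1}u+G .
\]
It follows that $u-v_{mt+1}=pu+f$, where $f\in G$, $p(0)=1$, and $p$ is a polynomial in $\omega_{z_1},\dots,\omega_{z_t}$ of degree at most $m$ in each. By \eqref{eq:poly},
\[
\|\widehat w-w^\star\|^2\ge R^2\int p(\omega)^2\operatorname{dist}(\mathbf e,E(\omega))^2\,d\nu^{\otimes Z}
\ge R^2\beta^{2t}\min_{\omega}\operatorname{dist}(\mathbf e,E(\omega))^2 .
\]
Each $E(\omega)$ is a uniformly random subspace of dimension $mt+1$, so
\[
\E\Bigl[1-\min_\omega\operatorname{dist}(\mathbf e,E(\omega))^2\Bigr]\le\frac{|\Omega|(mt+1)}{D}.
\]
Hence the error exceeds $\epsilon$ with probability tending to $1$ as $D\to\infty$, uniformly over the seed and the trajectories with distinct states. Averaging over these and choosing $O$ by Fubini's theorem proves the claim.
\end{proof}

\begin{proposition}\label{prop:samp}
Let $0<\epsilon<\min\{R,\sigma/\kappa\}$ and $0<\delta\le\frac1{32}$. If a $(t,m)$-method has error at most $\epsilon$ with probability at least $1-\delta$ for all admissible losses on the chains of Section~\ref{ex}, then $t\ge\nsamp/230$.
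\end{proposition}

\begin{proof}
Put $r_0=\sigma/\kappa$ and fix $\Delta$ with $\epsilon<\Delta<\min\{R,r_0\}$. We choose laws $Q_\pm$ on $\R$ with means $\pm\Delta$. If $\Delta\le r_0/4$, let them be supported on $\{-r_0/2,r_0/2\}$. Otherwise let $Q_\pm$ be uniform on $\{0,\pm2\Delta\}$. In both cases every atom is at distance less than $r_0$ from the mean. The affinity $b=\sum_y\sqrt{Q_+(y)Q_-(y)}$ has square $1-4\Delta^2/r_0^2$ in the first case and $\frac14$ in the second. Thus
\[
b^2\ge\max\{\tfrac14,\ e^{-23\Delta^2/r_0^2}\}.
\]

Draw $y_1,\dots,y_n$ independently from $Q_\pm$, fix a unit vector $\mathbf e\in W$, and set $V_{(i,j)}(w)=\frac\kappa2\|w-y_j\mathbf e\|^2$. Then $w^\star=\bar y\mathbf e$, where $\bar y$ is the average of the $y_j$. With probability tending to $1$ as $n\to\infty$, Assumptions \ref{A1}--\ref{A3} hold and $\pm\bar y>\epsilon$. The sign of $\langle\widehat w,\mathbf e\rangle$ therefore tests $Q_+$ against $Q_-$ with both error probabilities at most $\delta+o(1)$.

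Given the trajectory, the answers depend on only $K$ of the $y_j$, where $K$ is the number of distinct second coordinates and $\E K\le1+2t/\tau$. Lemma~\ref{lem:lecam} and Jensen's inequality give
\[
2\delta+o(1)\ge\tfrac12\E b^{2K}\ge\tfrac18\exp\Bigl(-\frac{46\,t\Delta^2}{\tau r_0^2}\Bigr).
\]
Let $n\to\infty$ and $\Delta\downarrow\epsilon$, and use $\log\frac1{16\delta}\ge\frac15\log\frac1\delta$.
\end{proof}

We turn to the method. For a polynomial $p$ of degree at most $m$ with $p(0)=1$, put $q(\lambda)=(1-p(\lambda))/\lambda$ and define the \emph{polynomial step}
\[
\Psi_z(v)=v-q(A(z))\nabla V_z(v).
\]
Since $A(z)x=\nabla V_z(v+x)-\nabla V_z(v)$, Horner's rule computes it with at most $m$ gradient evaluations. For $m=1$ it is an ordinary gradient step. In general,
\begin{equation}\label{eq:res}
\Psi_z(v)-w^\star=p(A(z))(v-w^\star)-q(A(z))Y(z).
\end{equation}

Let $q_*$ correspond to $p_*$. The value $q_*(\lambda)$ is the mean of $-p_*'$ over $[0,\lambda]$. By Lemma~\ref{lem:cheb}, $-p_*'$ is at least $-p_*'(\kappa)$ on $[0,\kappa]$ and at most $-p_*'(\kappa)$ on $[\kappa,\eta]$. Together with $p_*\le1$, this gives
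\begin{equation}\label{eq:qstar}
0\le q_*\le q_*(\kappa)=\frac{1-\beta}\kappa\quad\text{on }[\kappa,\eta].
\end{equation}
By \eqref{eq:res}, the \emph{restarted Chebyshev iteration} $w_1=0$, $w_{i+1}=\Psi_{z_i}(w_i)$ with $p=p_*$ therefore satisfies, on every trajectory,
\begin{equation}\label{eq:cheb}
\|w_{t+1}-w^\star\|\le\beta^tR+\sigma/\kappa .
\end{equation}

To go below $\sigma/\kappa$ we need steps in which the noise enters with a scalar coefficient, because the operator $q(A(z))$ may be correlated with $Y(z)$. From now on $0<\zeta\le\frac1{20}$, and $C_\zeta$ denotes constants that depend only on $\zeta$ and may change from line to line.

\begin{proposition}\label{prop:step}
Suppose that either
\begin{enumerate}
\item[(a)] $0<a\le\frac19\min\{L,1\}$, or
\item[(b)] $L\le1$ and $a=(1-\zeta)(1-\beta^2)$.
\end{enumerate}
Then there are a polynomial step $\Psi$ and a number $\gamma\in[0,9a/\kappa]$, depending only on $a,\zeta,m,\kappa,\eta$, such that for all $z\in Z$ and $v\in W$, with $r=v-w^\star$,
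\begin{equation}\label{eq:step}
\|\Psi_z(v)-w^\star\|^2\le(1-a)\|r\|^2-2\gamma\langle Y(z),r\rangle+C_\zeta\Bigl(\frac{a\sigma}\kappa\Bigr)^2 .
\end{equation}
\end{proposition}

\begin{proof}
For $h>0$ write $y=y(\lambda)=h\lambda/(1+h\lambda)$. We shall find $h\le3a/\kappa$ and $p$ such that $\gamma:=q(0)\in[0,3h]$ and, on $[\kappa,\eta]$,
\begin{equation}\label{eq:cond}
1-p^2\ge a+\tfrac\zeta2\,y,\qquad0\le q\le3h,\qquad|q-\gamma|\le12hy .
\end{equation}
This suffices. Indeed, $|1-p|\le\min\{2,3h\lambda\}\le5y$, so $|pq-\gamma|\le27hy$. Expanding the square of \eqref{eq:res} and using $y\ge y^2$, we bound it by
\[
(1-a)\|r\|^2-2\gamma\langle Y(z),r\rangle-\tfrac\zeta2\|y(A(z))r\|^2+54h\sigma\|y(A(z))r\|+9h^2\sigma^2 .
\]
The last three terms sum to at most $(1458/\zeta+9)h^2\sigma^2$, which gives \eqref{eq:step}.

(a) Let $h=3a/\kappa$ and $k=\lceil\sqrt{h\eta}\,\rceil$. Then $h\kappa\le1$, and $k\le m$ because $\min\{L,1\}\le3\alpha m^2$ by Lemma~\ref{lem:cheb}. Put
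\[
u(\lambda)=1-\frac{T_k(1-2h\lambda/k^2)}{T_k(1+2/k^2)},\qquad q_h(\lambda)=\frac{h\,u(\lambda)}{1+h\lambda},\qquad p_h=1-\lambda q_h=1-yu .
\]
Since $u(-1/h)=0$, the function $q_h$ is a polynomial of degree $k-1$. By Lemma~\ref{lem:cheb} we have $T_k(1+2/k^2)\ge3$, and hence $\frac23\le u\le\frac43$ and $|u'|\le\frac23h$ on $[0,\eta]$. On this interval $0\le q_h\le\frac43h$, and
\begin{align*}
1-p_h^2&=yu(2-yu)\ge yu(2-u)\ge\tfrac89y,\\
|q_h-q_h(0)|&\le h(1-y)|u-u(0)|+hy\,u(0)\le2hy .
\end{align*}
For $\lambda\ge\kappa$ we have $y\ge h\kappa/2=\frac32a$, so $\frac89y\ge a+\frac29y$. Thus $p=p_h$ satisfies \eqref{eq:cond}.

(b) Let $h=L/(3\kappa)$, which is the largest value of $h$ in part (a). We have $h\le3a/\kappa$ because $(1-\zeta)(1-e^{-2L})\ge L/9$. Take $p=(1-\zeta)p_*+\zeta p_h$. Convexity gives $1-p^2\ge a+\frac89\zeta y$ on $[\kappa,\eta]$. The conditions on $q$ and $q(0)$ are preserved by convex combinations, so it remains to check them for $q_*$.

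By \eqref{eq:qstar}, $0\le q_*\le L/\kappa=3h$. Write $p_*(\lambda)=\prod_{i=1}^m(1-\lambda/\mu_i)$ with roots $\mu_i\in(\kappa,\eta)$, and let $S=q_*(0)=\sum_i1/\mu_i$. From $\beta=p_*(\kappa)\le e^{-S\kappa}$ we get $S\le3h$. If $h\lambda\ge\frac13$, then $y\ge\frac14$ and $|q_*(\lambda)-S|\le3h\le12hy$. If $h\lambda<\frac13$, then every $\lambda/\mu_i$ lies in $[0,1]$, and the Bonferroni inequalities give
\[
1-S\lambda\le p_*(\lambda)\le1-S\lambda+\tfrac12S^2\lambda^2 .
\]
Hence $|q_*(\lambda)-S|\le\frac92h^2\lambda\le6hy$.
\end{proof}

We apply these steps in blocks of $\tau$ samples and end each block with a weighted mean. Given $x_b$, block $b\ge0$ computes
\begin{equation}\label{eq:block}
\begin{gathered}
v_0=x_b,\qquad v_i=\Psi_{z_{b\tau+i}}(v_{i-1})\quad(1\le i\le\tau),\\
x_{b+1}=\zeta v_0+\frac\zeta\tau\sum_{i=0}^{\tau-1}v_i+(1-2\zeta)v_\tau .
\end{gathered}
\end{equation}
Similar restarts appear in epoch gradient descent \cite{HK} and in the Lookahead optimizer \cite{ZLHB}. Here they serve to control the dependence between the noise and the displacements $v_i-v_0$. Taking the mean lowers the squared error by a multiple of the mean squared displacement, and this gain absorbs the dependence. We never have to bound the displacements by smoothness, which is why $\eta$ does not appear in the next estimate. Its proof also uses a Poisson equation corrector \cite{BMP} and a recursion for exponential moments in the spirit of \cite{HLPR}.

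\begin{proposition}\label{prop:block}
Let $\sigma>0$, let $a$ and $\Psi$ be as in Proposition~\ref{prop:step}, and suppose that $s:=a\tau\le2\zeta$. There is a constant $B_\zeta$, depending only on $\zeta$, such that for every $x_0\in W$, $b\in\N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|x_b-w^\star\|\le e^{-(1-5\zeta)sb/2}\|x_0-w^\star\|+B_\zeta\frac\sigma\kappa\sqrt{s\log\frac2\delta}\,.
\]
\end{proposition}

\begin{proof}
Translate so that $w^\star=0$, and put $\Lambda=(s\sigma/\kappa)^2$. Note that $\gamma\sigma\tau\le9\sqrt\Lambda$ and $\tau(a\sigma/\kappa)^2\le\Lambda$.

\emph{Step 1: one block.} Write $Y_j=Y(z_{b\tau+j})$, write the convex combination in \eqref{eq:block} as $x_{b+1}=\sum_{i=0}^\tau\pi_iv_i$, and put $\Gamma=\sum_i\pi_i\|v_i-x_b\|^2$. Since $\pi_0\ge\zeta$,
\begin{equation}\label{eq:var}
\|x_{b+1}\|^2=\sum_i\pi_i\|v_i\|^2-\sum_{i<j}\pi_i\pi_j\|v_i-v_j\|^2\le\sum_i\pi_i\|v_i\|^2-\zeta\Gamma .
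\end{equation}
Iterating \eqref{eq:step} gives
\[
\|v_i\|^2\le(1-a)^i\|x_b\|^2-2\gamma\sum_{j=1}^i(1-a)^{i-j}\langle Y_j,v_{j-1}\rangle+C_\zeta\Lambda .
\]
We average this with the weights $\pi_i$. The coefficient of $\|x_b\|^2$ becomes
\[
\sum_i\pi_i(1-a)^i\le1-(1-2\zeta)(1-e^{-s})\le1-(1-3\zeta)s,
\]
and the noise term becomes $-2\gamma\sum_jc_j\langle Y_j,v_{j-1}\rangle$, with deterministic coefficients $c_j=\sum_{i\ge j}\pi_i(1-a)^{i-j}\in[0,1]$. Because $\pi_i\ge\zeta/\tau$, replacing each $v_{j-1}$ by $x_b$ changes the noise term by at most
\[
2\gamma\sigma\sum_{i=0}^{\tau-1}\|v_i-x_b\|\le2\gamma\sigma\tau\sqrt{\Gamma/\zeta}\le\tfrac\zeta2\Gamma+C_\zeta\Lambda .
\]
Also $\|x_{b+1}-x_b\|^2\le\Gamma$ by convexity. With $S_b=\sum_{j=1}^\tau c_jY(z_{b\tau+j})$, inequality \eqref{eq:var} now yields
\begin{equation}\label{eq:one}
\|x_{b+1}\|^2\le\bigl(1-(1-3\zeta)s\bigr)\|x_b\|^2-2\gamma\langle S_b,x_b\rangle-\tfrac\zeta2\|x_{b+1}-x_b\|^2+C_\zeta\Lambda .
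\end{equation}

\emph{Step 2: dependence between blocks.} Let $\mathcal F_b$ be generated by $z_1,\dots,z_{b\tau}$, with $\mathcal F_0$ trivial, and put $U_b=\sum_{k\ge b}\E[S_k\mid\mathcal F_b]$. Conditioning on $z_{b\tau+1}$ and using $\int Y\,d\rho=0$, we have
\[
\bigl\|\E[Y(z_{b\tau+1+i})\mid\mathcal F_b]\bigr\|\le2\sigma d(i)\qquad(i\ge0).
\]
So \eqref{eq:mix} gives $\|U_b\|\le4\sigma\tau$. Moreover $U_b=\E[S_b+U_{b+1}\mid\mathcal F_b]$. Define
\[
G_b=\|x_b-\gamma U_b\|^2,\qquad M_b=-2\gamma\langle S_b+U_{b+1}-U_b,\,x_b\rangle .
\]
By Young's inequality,
\[
G_{b+1}\le\|x_{b+1}\|^2-2\gamma\langle U_{b+1},x_b\rangle+\tfrac\zeta2\|x_{b+1}-x_b\|^2+C_\zeta\Lambda .
\]
Inserting \eqref{eq:one} and using $\|x_b\|^2-2\gamma\langle U_b,x_b\rangle\le G_b$, we obtain
\begin{equation}\label{eq:G}
G_{b+1}\le G_b-(1-3\zeta)s\|x_b\|^2+M_b+C_\zeta\Lambda .
\end{equation}

\emph{Step 3: exponential moments.} Given $\mathcal F_b$, the variable $M_b$ has mean zero and lies in an interval of length $20\gamma\sigma\tau\|x_b\|\le180\sqrt\Lambda\,\|x_b\|$. With $\psi=\zeta s/(4050\Lambda)$, Lemma~\ref{lem:hoeff} gives
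\[
\E[e^{\psi M_b}\mid\mathcal F_b]\le e^{\psi\zeta s\|x_b\|^2}.
\]
Furthermore $\|x_b\|^2\ge(1-\zeta)G_b-C_\zeta\Lambda$. With $s'=(1-5\zeta)s$, inequality \eqref{eq:G} therefore implies
\[
\E[e^{\psi G_{b+1}}\mid\mathcal F_b]\le\exp\bigl(\psi(1-s')G_b+\psi C_\zeta\Lambda\bigr).
\]
By Jensen's inequality, $\log\E e^{\psi G_{b+1}}\le(1-s')\log\E e^{\psi G_b}+\psi C_\zeta\Lambda$. The value $G_0$ is deterministic. Iterating and applying Markov's inequality, we find that with probability at least $1-\delta$,
\[
G_b\le e^{-s'b}G_0+\frac{C_\zeta\Lambda}{s'}+\frac{\log(1/\delta)}\psi\le e^{-s'b}G_0+C_\zeta\frac{s\sigma^2}{\kappa^2}\log\frac2\delta .
\]
Take square roots, and use $\bigl|\sqrt{G_k}-\|x_k\|\bigr|\le\gamma\|U_k\|\le36s\sigma/\kappa$ for $k=0$ and $k=b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\begin{proof}
If $t<\ninit$, then $\epsilon<R\beta^t$. Proposition~\ref{prop:init}, applied to the chain of Section~\ref{ex} with $1-t^2/n>\delta$, shows that no $(t,m)$-method succeeds. Together with Proposition~\ref{prop:samp}, this proves the lower bound.

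For the upper bound it suffices, after renaming $\zeta$, to use at most $(1+16\zeta)\ninit+C_\zeta\nsamp$ samples for $\zeta\le\frac1{20}$. Put $\bar s=\min\{\zeta,\tau L/9\}$. By case (a) of Proposition~\ref{prop:step}, every $s\in(0,\bar s]$ is allowed in Proposition~\ref{prop:block}.

\emph{First phase.} Starting from $0$, we reach with probability at least $1-\delta/2$ an error of at most
\begin{equation}\label{eq:phase}
(1-\zeta)\epsilon+F,\qquad F=B'_\zeta\frac\sigma\kappa\sqrt{\bar s\log\frac1\delta},
\end{equation}
where $B_\zeta'$ depends only on $\zeta$. Let $\ell=\log\frac R{(1-\zeta)\epsilon}$. Since $R\ge2\epsilon$, we have $\ell\le(1+3\zeta)\log(R/\epsilon)$.

If $\tau L>\zeta$, then $\bar s\ge\zeta/9$. In this case we run the restarted Chebyshev iteration on $\lceil\ell/L\rceil$ samples, and \eqref{eq:cheb} gives \eqref{eq:phase}.

If $\tau L\le\zeta$, we run \eqref{eq:block} with the step from case (b) of Proposition~\ref{prop:step}. Here $L\le\zeta$, so $2(1-\zeta)^2L\le a\le2L$. Hence $s=a\tau$ satisfies
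\[
s\le2\tau L=18\bar s,\qquad s\le2\zeta,\qquad(1-5\zeta)s/2\ge(1-7\zeta)\tau L .
\]
Proposition~\ref{prop:block} gives \eqref{eq:phase} after $\lceil\ell/((1-7\zeta)\tau L)\rceil$ blocks.

In both cases the number of samples is at most
\[
\frac{1+3\zeta}{1-7\zeta}\,\ninit+\tau\le(1+16\zeta)\ninit+\nsamp ,
\]
where $\tau\le\nsamp$ because $\epsilon<\sigma/\kappa$. If $F\le\zeta\epsilon$, we stop.

\emph{Second phase.} Otherwise the bound \eqref{eq:phase} is at most $F/\zeta$. Let $J\ge1$ be the least integer with $2^J\epsilon\ge F/\zeta$. For $j=J-1,\dots,0$ in turn, put
\[
\delta_j=2^{-j-2}\delta,\qquad s_j=\min\Bigl\{\bar s,\ \frac{4^{j-1}\kappa^2\epsilon^2}{B_\zeta^2\sigma^2\log(2/\delta_j)}\Bigr\},
\]
and run $\lceil4/s_j\rceil$ further blocks with the step from case (a) and $a=s_j/\tau$. Proposition~\ref{prop:block} holds for every initial distribution, so it applies conditionally on the earlier samples. Its contraction factor is at most $e^{-3/2}<\frac14$, and its noise term is at most $2^{j-1}\epsilon$. Stage $j$ therefore reduces an error of at most $2^{j+1}\epsilon$ to at most $2^j\epsilon$, except with probability $\delta_j$. The final error is at most $\epsilon$ with probability at least $1-\delta$.

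For $j<J$ we have $2^j\epsilon<F/\zeta$, which by the definition of $F$ gives $\tau/\bar s\le C_\zeta4^{-j}\nsamp$. Consequently $\tau/s_j\le C_\zeta(j+1)4^{-j}\nsamp$. Summing over $j$ shows that the second phase uses at most $C_\zeta\nsamp$ samples.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}
\begin{proof}
The argument for $N_m\ge\ninit$ in the preceding proof uses losses with $Y\equiv0$ and applies to every $\epsilon<R$ and $\delta<1$. The upper bound follows from \eqref{eq:cheb}. For $\sigma=0$ the two bounds coincide.
\end{proof}

\begin{remark}
For $m=1$, Theorem~\ref{thm} and Proposition~\ref{prop:exact} also hold for all $C^2$ losses with $\kappa I\le\nabla^2V_z\le\eta I$. The lower bounds pass to the larger class. In the upper bounds every step is a gradient step, so \eqref{eq:res} holds with $A(z)$ replaced by the average of $\nabla^2V_z$ over the segment from $w^\star$ to $v$. The proofs use only that this operator is symmetric with spectrum in $[\kappa,\eta]$.
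\end{remark}

\section{Application to regularized learning algorithm}\label{sec:app}
We now address question (iii). Let $K$ be a Mercer kernel on a compact metric space $X$, with RKHS $\mathcal H_K$ and $C_K=\sup_x\sqrt{K(x,x)}>0$. Let $Z=X\times[-M,M]$ and $\lambda>0$, and consider
\[
V_z(f)=\tfrac12(f(x)-y)^2+\tfrac\lambda2\|f\|_K^2,\qquad\nabla V_z(f)=(f(x)-y)K_x+\lambda f .
\]
Denote the minimizer of the mean loss by $f_\lambda$. For $m=1$ our method performs the online update
\[
f\longmapsto f-\gamma\bigl((f(x_t)-y_t)K_{x_t}+\lambda f\bigr)
\]
of \cite{SY,RS} with piecewise constant step sizes, together with the means in \eqref{eq:block}.

\begin{proposition}
Let $\tmix\le\tau$, and let $M_\lambda$ be an upper bound for $|f_\lambda(x)-y|$ on $Z$. One may always take $M_\lambda=M(1+C_K/(2\sqrt\lambda))$. If $0<\epsilon<\min\{M/(4\sqrt\lambda),\,2C_KM_\lambda/\lambda\}$, $0<\delta\le\frac1{32}$ and $\zeta>0$, then the method returns $\widehat f$ with $\|\widehat f-f_\lambda\|_K\le\epsilon$, with probability at least $1-\delta$, after at most
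\[
(1+\zeta)\frac{\log\bigl(M/(2\epsilon\sqrt\lambda)\bigr)}{\log(1+2\lambda/C_K^2)}+C_\zeta\frac{\tau\,C_K^2M_\lambda^2}{\lambda^2\epsilon^2}\log\frac1\delta
\]
samples.
\end{proposition}

\begin{proof}
Assumption~\ref{A2} holds with $\kappa=\lambda$ and $\eta=\lambda+C_K^2$, so $L=\log(1+2\lambda/C_K^2)$. The optimality condition is
\[
\lambda f_\lambda=\int(y-f_\lambda(x))K_x\,d\rho .
\]
It gives $\lambda\|f_\lambda\|_K\le C_KM_\lambda$, and hence Assumption~\ref{A1} with $\sigma=2C_KM_\lambda$. Taking its inner product with $f_\lambda$ gives
\[
\lambda\|f_\lambda\|_K^2=\int(y-f_\lambda(x))f_\lambda(x)\,d\rho\le M^2/4 .
\]
So we may take $R=M/(2\sqrt\lambda)$, and $|f_\lambda(x)-y|\le M+C_KR$. Now apply the upper bound of Theorem~\ref{thm}.
\end{proof}

\begin{remark}
For fixed $M$ and $C_K$ and $\lambda\le C_K^2$, the general choice of $M_\lambda$ gives an error of order $\lambda^{-3/2}\sqrt{\tmix\log(1/\delta)/t}$. The rate stated in \cite{RS} is $\lambda^{-(2-\theta)/(2-2\theta)}\sqrt{\tmix/(\delta t^\theta)}$, where improving the power of $t$ worsens the power of $\lambda$. The bound above attains both limiting exponents at once. We do not claim that it is optimal among kernel problems, since the losses in our lower bounds are not of this form.
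\end{remark}

\section{Conclusion}
Under the assumptions of \cite{RS}, the initial error can be improved to $R\,T_m\bigl(\frac{1+\alpha}{1-\alpha}\bigr)^{-t}$ and no further. Below the threshold $\sigma/\kappa$, the best sample error is of order $\frac\sigma\kappa\sqrt{\tmix\log(1/\delta)/t}$. One method achieves both, up to an arbitrarily small relative loss in the exponent of the first. Unlike the recursion of \cite{RS}, this method is tuned using $\kappa$, $\sigma$, $R$, the target accuracy and confidence, and a bound on the mixing time. Our hard instances have very large dimension, and we have not determined the complexity in a fixed dimension or the best constant in the sample term.

\appendix
\section{Some established inequalities}\label{app}

\begin{lemma}\label{lem:cheb}
For $k\ge1$, the polynomial $T_k$ has all its roots in $(-1,1)$. It satisfies $|T_k|\le T_k(1)=1$ and $|T_k'|\le T_k'(1)=k^2$ on $[-1,1]$, and $T_k'\ge k^2$ on $[1,\infty)$. Moreover, $\min\{L,1\}\le3\alpha m^2$.
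\end{lemma}

\begin{proof}
The first assertions are classical \cite{Riv}. The last is trivial for $\alpha\ge\frac13$. For $x\ge0$, integrating $\tanh(mx)\le m\tanh x$ gives $\log\cosh(mx)\le m^2\log\cosh x$. Since $T_m(\cosh x)=\cosh(mx)$, for $\alpha<\frac13$ we get $L\le m^2\log\frac{1+\alpha}{1-\alpha}\le3\alpha m^2$.
\end{proof}

\begin{lemma}[Le Cam; see {\cite[Section~2.4]{Tsy}}]\label{lem:lecam}
Let $Q_+$ and $Q_-$ be discrete laws, and let $b=\sum_y\sqrt{Q_+(y)Q_-(y)}$. For any possibly randomized test between them based on $K$ independent observations, the two error probabilities sum to at least $\frac12b^{2K}$.
\end{lemma}

\begin{lemma}[\cite{Hoe}]\label{lem:hoeff}
If a real random variable $M$ has mean zero and lies in an interval of length $c$, then $\E e^{\psi M}\le e^{\psi^2c^2/8}$ for all $\psi\in\R$.
\end{lemma}

\end{document}
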